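# Probabilistic Logic Programming Beyond Finite Rank: A Uniqueness Condition That Does Not Count Parents

Claude

*Autonomous unpublished manuscript*

## Abstract

The semantics and proof theory of Ngo and Haddawy's probabilistic logic programs cover ground atoms of finite rank. We extend both to a class of cycle-free programs with infinite chains of ancestors, in which a variable may also have infinitely many parents. For priority, mean and noisy-OR combining rules we define a *leverage*, which bounds the factor by which the rules can change the probability of a single antecedent. If the leverage is everywhere at most γ < 2, the program induces exactly one distribution. A top-down procedure then samples any variable exactly, with at most 1/(2−γ) recursive calls on average. The constant 2 is exact for this procedure. For binary programs with such rules, probabilities in [(1−θ)/2, (1+θ)/2], at most d atoms per antecedent and at most k parents per variable, we show that the uniqueness threshold for θ is Θ(1/d + 1/√k). The Evans–Schulman bound accounts only for the second term.

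## 1 Introduction

A finite set of probabilistic rules can describe an infinite Bayesian network. Before such a description can be used, one must know that it defines a single distribution and that queries can be answered from it. Ngo and Haddawy [11] address both questions for atoms of finite rank. Their Theorem 2 gives a completely quantified, consistent program a unique distribution on these atoms. Their Theorems 5, 6 and 8 give soundness and completeness results for query procedures.

Many natural programs have atoms without finite rank. If a person's health depends on the health of others on the previous day, and there is no first day, then every health variable has an infinite chain of ancestors. Later uniqueness theorems for directed models still exclude such chains [8, 9, 19], or require that none be active in any one world [10]. Pfeffer and Koller [12] admit them, but then several distributions may satisfy the program.

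The standard tests for uniqueness in this situation are Dobrushin's condition [4] and the information bound of Evans and Schulman [5], which Polyanskiy and Wu [13] extended to general Bayesian networks. In the worst case both require the rules to become weaker as the number of parents grows. This fits logic programs poorly. A sentence has few atoms, but its ground instances can give one variable arbitrarily many parents.

We give a condition that inspects one antecedent at a time. Programs that meet it are called *damped* (Definition 4). All our programs are free of directed cycles, and we prove the following.

1. A damped program induces exactly one distribution on all its atoms (Theorem 1). Programs of finite rank are damped, so this contains the theorem of [11].
2. For damped programs whose unfounded variables have finite leverage, a top-down sampling procedure is sound and halts with probability one. Leverage at most γ < 2 gives at most 1/(2−γ) expected calls (Theorem 2).
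3. For damped programs with finitely many parents per variable, finite Bayesian networks give answers that converge to the true ones. Under leverage at most γ < 2 the error decreases geometrically, at a rate independent of the number of parents (Theorem 3).
4. For binary programs with symmetric noise and the combining rules of Section 3, we determine the uniqueness threshold within a factor √12, for every antecedent length and every number of parents (Theorem 4).

The main step adapts the encoding proof of Håstad's switching lemma [7, 15, 17] to the call stack of a recursion of unbounded depth.

## 2 Syntax

We work with a program after grounding and after the combining rules have been applied.

**Definition 1** *A* **program** *consists of a countable set $V$ of variables and, for each $v\in V$, a finite value set $VAL(v)$, a set of parents $pa(v)\subseteq V$, and a measurable conditional distribution $K_v(y\mid x_{pa(v)})$. The parent relation has no directed cycle.*

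An *atom* is a statement $u=y$ with $y\in VAL(u)$. An *antecedent* is a finite conjunction of atoms about distinct variables. A completely quantified and consistent combined base in the sense of [11] is a program in which every $pa(v)$ is finite.

We write $An(v)$ for the set consisting of $v$ and its ancestors. We write $nd(v)$ for the set of variables $u$ with $v\notin An(u)$. A set of variables is *closed* if it contains the parents of its members.

**Definition 2** *A* **chain** *is a sequence $v_0,v_1,\dots$ with $v_{i+1}\in pa(v_i)$. A variable is* **founded** *if no infinite chain starts at it, and* **unfounded** *otherwise.*

A variable has finite rank when the chains starting at it have bounded length. Such variables are founded.

**Example 1** Consider an infinite population and the sentence

$$Pr\big(sick(X,T,yes)\mid contact(X,Y,yes),\ sick(Y,prev(T),yes),\ sick(X,prev(T),no)\big)=\alpha .$$

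Add a default sentence for $sick$ with empty antecedent, and discard instances whose antecedent is contradictory. Let $contact$ be any predicate whose variables are founded. Every $sick$ variable is unfounded and has infinitely many parents. We return to this program below.

## 3 Combining Rules and Damped Programs

### 3.1 List Rules

For each variable we fix a decomposition

$$K_v(y\mid x)=b_v(y)+\theta_v\,Pr\big(f_v(\xi_v,x)=y\big),\qquad \theta_v=1-\sum_y b_v(y)\ge 0. \tag{1}$$

The numbers $b_v(y)\ge0$ are the *floors*. The *seed* $\xi_v$ is uniform on $[0,1]$, and $f_v$ is a measurable function of the seed and the parent values. A decomposition always exists, since the floors may be zero.

**Definition 3** *A variable $v$ has a* **list rule** *if its seed measurably determines a finite or infinite list $(B_1,y_1),(B_2,y_2),\dots$ and a default value $y_\infty$ with the following properties. Each $B_j$ is an antecedent about parents of $v$. The value $f_v(\xi_v,x)$ is $y_j$ for the first $j$ such that $x$ satisfies $B_j$, and is $y_\infty$ if there is no such $j$.*

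Three common combining rules have this form, with the antecedents of the original sentences as the $B_j$.

* **Priority.** Antecedent $B_j$ carries a distribution $\pi_j$. The first true antecedent decides, and a default $\pi_\infty$ applies if none is true. Take $b_v(y)=\inf_j\pi_j(y)$, with the default included. If $\theta_v>0$, let the seed draw $y_j$ from $(\pi_j-b_v)/\theta_v$.
* **Mean.** There are finitely many antecedents, and the distributions of the true ones are averaged. This is the priority rule with the order drawn uniformly at random by the seed.
* **Noisy-OR** with leak $a$ and ceiling $c$. Here
$$K_v(yes\mid x)=a+(c-a)\Big(1-\prod_{j:\ x\text{ satisfies }B_j}(1-\alpha_j)\Big).$$
Take $b_v(yes)=a$ and $b_v(no)=1-c$. The seed keeps each entry $(B_j,yes)$ independently with probability $\alpha_j$, and the default is $no$.

### 3.2 Leverage

By (1), the conditional probability of the atom $u=y$ always lies between $b_u(y)$ and $b_u(y)+\theta_u$. For unfounded $u$ we put

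$$\Lambda(u=y)=1+\theta_u/b_u(y),$$

read as $\infty$ if $b_u(y)=0$. For founded $u$ we put $\Lambda(u=y)=1$.

**Definition 4** *If $v$ has a list rule, its* **leverage** *$\Gamma(v)$ is the supremum of $\prod_{A\in B}\Lambda(A)$ over the antecedents $B$ in its lists, or $1$ if there are none. Otherwise $\Gamma(v)=\infty$.*

*A program is* **damped** *if every infinite chain has a tail $v_m,v_{m+1},\dots$ on which $\Gamma$ is finite and*

$$\inf_{n\ge m}\ \prod_{i=m}^{n}\big(\Gamma(v_i)-1\big)=0 .$$

*For $1\le\gamma<2$, a program is* **γ-damped** *if $\Gamma(v)\le\gamma$ for every unfounded $v$.*

Every γ-damped program is damped. So is every program without infinite chains, whatever its combining rules. The number of antecedents does not enter the definition.

**Example 2** Combine the sentences of Example 1 by noisy-OR with leak $.10$ and ceiling $.17$. A positive $sick$ atom has $\Lambda=1.7$, a negative one has $\Lambda=.90/.83$, and a $contact$ atom has $\Lambda=1$. The program is $1.85$-damped for every $\alpha$ and every contact relation.

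## 4 Model Theory

### 4.1 The Independence Assumption

**Definition 5** *A probability measure on $\prod_v VAL(v)$ is* **induced** *by a program if, for all $v$ and $y$,*

$$Pr\big(X_v=y\mid X_{nd(v)}\big)=K_v\big(y\mid X_{pa(v)}\big)\quad\text{almost surely.}$$

This is the independence assumption of [11], applied to all non-descendants jointly. The joint reading is needed already for finite programs, since three pairwise independent variables need not be independent.

### 4.2 Possible Worlds as Solutions

Following the idea of independent choices [14], give each variable a *state* $s_v$. It equals $y$ with probability $b_v(y)$ and a special symbol $*$ with probability $\theta_v$. All states and seeds are independent. We call $\omega_v=(s_v,\xi_v)$ the *noise* of $v$. The *equation* of $v$ is

$$x_v=\varphi_v(\omega_v,x_{pa(v)}):=\begin{cases}s_v&\text{if }s_v\ne *,\\ f_v(\xi_v,x_{pa(v)})&\text{if }s_v=*.\end{cases}\tag{2}$$

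For fixed parent values, the right side has distribution $K_v$. The next lemma is the usual passage from uniqueness of solutions to uniqueness of laws.

**Lemma 1** *Suppose that the equations (2) almost surely have exactly one solution $X$, and that each $X_v$ is a measurable function of the noise on $An(v)$. Then the law of $X$ is the one and only induced distribution.*

*Proof.* The set $nd(v)$ is closed, contains $pa(v)$ and omits $v$. Hence $X_{nd(v)}$ is independent of $\omega_v$, and (2) shows that the law of $X$ is induced.

Conversely, let $Y$ have an induced distribution. Given $Y$, draw the $\omega_v$ independently, each from its own law conditioned on the event $\varphi_v(\omega_v,Y_{pa(v)})=Y_v$. That event has probability $K_v(Y_v\mid Y_{pa(v)})$, which is almost surely positive. Then $Y$ solves (2). It remains to show that the $\omega_v$ are independent with their original laws, for then $Y=X(\omega)$ almost surely.

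Let $S$ be finite and let $g_u$, for $u\in S$, be bounded and measurable. Write $E[g_u(\omega_u)\mid Y]=h_u(Y_u,Y_{pa(u)})$, so that $E\prod_{u\in S} g_u(\omega_u)=E\prod_{u\in S} h_u$. Choose $v\in S$ that is not an ancestor of another member of $S$. For $u\ne v$, the factor $h_u$ depends only on $Y_{nd(v)}$. Moreover,

$$E[h_v\mid Y_{nd(v)}]=\sum_yK_v(y\mid Y_{pa(v)})\,h_v(y,Y_{pa(v)}),$$

which is the mean of $g_v$ under the original law of $\omega_v$. This constant factors out, and induction on $|S|$ finishes the proof. ∎

## 5 Proof Theory

Throughout this section, $D$ is a closed set containing all founded variables, and values $x_D$ for it are given. The seeds are fixed, so each variable with a list rule has one definite list.

### 5.1 Derivations

A *table* is a partial assignment of values to variables. A variable without a value is *open*. The *initial table* gives each $u\in D$ the value $x_u$, and gives each $u\notin D$ with $s_u\neq *$ the value $s_u$.

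A table *satisfies* an antecedent if it gives all its variables the required values. It *refutes* the antecedent if it gives one of them a different value. It *selects* position $j$ in a list if it satisfies $B_j$ and refutes all earlier antecedents. It selects position $\infty$ if it refutes every antecedent. A selection persists when the table is extended.

**Definition 6** *A* **derivation** *is a finite sequence of steps starting from the initial table. Each step takes an open variable in whose list the current table selects a position $j$, and gives it the value $y_j$. The resulting table is called* **derived**.

**Lemma 2** *(a) Two tables derived from the same initial table agree wherever both are defined. They cannot select different positions in any list.*

*(b) Let $W$ be closed. A solution of the equations of $W$ that agrees with $x_D$ on $W\cap D$ agrees on $W$ with every derived table.*

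*Proof.* Two tables that agree wherever both are defined cannot select positions $j<j'$, because one would satisfy $B_j$ and the other would refute it.

For (a), fix a derived table $\tau'$ and argue by induction along a second derivation. Suppose its current table $\tau$ agrees with $\tau'$ and its next step assigns $v$. If $\tau'$ assigns $v$, it did so by a step, and so it selects a position in the list of $v$. This is the position that $\tau$ selects, so the two values are equal.

For (b), the solution agrees on $W$ with the initial table. A step that assigns $v\in W$ inspects only parents of $v$, which lie in $W$. By induction, the value assigned is the one required by (2). ∎

### 5.2 The Procedure

Write every antecedent so that each of its variables stands to the left of its descendants. This is possible because there are no cycles. Figure 1 shows the procedure, which updates one global table.

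```
SOLVE(v)        { v is open and has a list rule }
BEGIN
    WHILE the table selects no position in the list of v DO
        B := the first antecedent in the list that is not refuted;
        SOLVE(the leftmost open variable of B);
    END WHILE;
    give v the value of the selected position;
END.
```
*Figure 1: The top-down procedure.*

Inside the loop, $B$ exists and is not satisfied, so it has an open variable. At every moment, the assignments made so far form a derivation. The stack of active calls is a chain, and no variable is called twice.

Our cost measure is the number of calls. Finding $B$ is treated as one operation. For a finite list it is a finite scan.

### 5.3 Termination

Fix $v_0\notin D$ such that $\Gamma$ is finite on $An(v_0)\setminus D$. Put $s_{v_0}=*$, let the other states outside $D$ be random, and run SOLVE($v_0$). For a chain $c=(v_0,\dots,v_n)$ outside $D$, put

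$$\kappa(c)=\prod_{i<n}\big(\Gamma(v_i)-1\big).$$

Different calls may inspect the same variables, so the calls need not form a branching process. The next lemma shows that they obey the first moment bound of one.

**Lemma 3** *Let $\mathcal C$ be a set of finite chains that start at $v_0$ and avoid $D$, none being a proper initial segment of another. The expected number of members of $\mathcal C$ that occur as the stack is at most $\sup_{c\in\mathcal C}\kappa(c)$.*

*Proof.* **Records.** Consider a moment at which a call begins and the stack becomes $(v_0,\dots,v_n)$. Let $\tau$ be the table at that moment. For $i<n$, let $j_i$ be the position in the list of $v_i$ of the antecedent $C_i$ from which $v_{i+1}$ was chosen. Let $S_i$ be the set of variables of $C_i$ that were open at that choice. Then $v_{i+1}$ is the leftmost member of $S_i$.

Call $t=(j_0,S_0,\dots,j_{n-1},S_{n-1})$ the *record* of the call. It determines the stack, which we write $c(t)$. There are countably many records. Let $E_t$ be the event that some call begins with record $t$. We must bound the sum of $Pr(E_t)$ over the records with $c(t)\in\mathcal C$.

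Since $v_{i+1}$ is leftmost, $S_i$ contains no proper ancestor of $v_{i+1}$. On the other hand, every variable assigned since $v_{i+1}$ was called is a proper ancestor of $v_{i+1}$, and so is every member of $S_l$ for $l>i$. Therefore the sets $S_i$ are pairwise disjoint, and all their members are still open in $\tau$.

**Changing the states.** For a state vector $s\in E_t$, define $\Phi_t(s)$ as follows. For each $i$ and each $u\in S_i$, replace the state $*$ by the value $y_u$ that $C_i$ requires. Disjointness makes this well defined. The coordinates changed, and their old and new values, depend only on $t$. Each floor $b_u(y_u)$ is positive, because $u$ is unfounded and $\Gamma(v_i)$ is finite. Since the states are independent,

$$Pr(E_t)=w(t)\,Pr\big(\Phi_t(E_t)\big),\qquad w(t)=\prod_{i<n}\ \prod_{u\in S_i}\frac{\theta_u}{b_u(y_u)}. \tag{3}$$

**Recovering the positions.** Let $s'=\Phi_t(s)$. The steps that produced $\tau$ assign no member of any $S_i$, and selections persist. So the same steps form a derivation from the initial table of $s'$. The resulting table is $\tau$ extended by the values $y_u$.

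For each $i$, this table satisfies $C_i$ and refutes all earlier antecedents of $v_i$. Hence it selects position $j_i$. By Lemma 2(a), tables derived from $s'$ select at most one position in the list of any variable $v$. Denote that position by $J_{s'}(v)$ when it exists. We have shown that

$$s'\in\Phi_t(E_t)\quad\Longrightarrow\quad j_i=J_{s'}(v_i)\ \text{ for all }i<n. \tag{4}$$

**Summing the weights.** Fix $s'$. The records satisfying the right side of (4) form a tree under extension, with the empty record as root. A record whose chain ends in $v$ is extended by choosing a nonempty set $S$ of variables outside $D$ from the single antecedent $C$ at position $J_{s'}(v)$. The weight is then multiplied by the product of $\Lambda(A)-1$ over the atoms $A$ of $C$ about $S$. Summed over all $S$, these multipliers total at most

$$\prod_{A\in C}\Lambda(A)-1\ \le\ \Gamma(v)-1 .$$

Discard the records of weight zero, and divide each remaining multiplier by $\Gamma(v)-1$. This defines a random walk down the tree, which may stop at any node. It visits $t$ with probability $w(t)/\kappa(c(t))$. By the hypothesis on $\mathcal C$, it visits at most one record with $c(t)\in\mathcal C$. Thus

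$$\sum_{t:\ c(t)\in\mathcal C}w(t)\,\mathbf 1\big[s'\in\Phi_t(E_t)\big]\ \le\ \sup_{c\in\mathcal C}\kappa(c).$$

Take the expectation over $s'$ and apply (3). ∎

**Lemma 4** *If the program is damped and $\Gamma$ is finite on $An(v_0)\setminus D$, then SOLVE($v_0$) halts with probability one.*

*Proof.* The one-step extensions of a given chain all have the same finite value of $\kappa$. By Lemma 3, almost surely only finitely many of them occur. There are countably many finite chains, so almost surely every call makes finitely many direct subcalls. In that case a run that does not halt contains an infinite chain all of whose initial segments occur as stacks.

Along such a chain $\Gamma$ is finite, so damping makes the infimum of $\kappa$ over its initial segments zero. For $\delta>0$, let $\mathcal C_\delta$ consist of the chains with $\kappa\le\delta$ that have no proper initial segment with $\kappa\le\delta$. The infinite chain has an initial segment in $\mathcal C_\delta$. By Lemma 3, some member of $\mathcal C_\delta$ occurs with probability at most $\delta$. Let $\delta$ tend to zero. ∎

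## 6 Model Theory Revisited

We can now prove the main result.

**Theorem 1** *A damped program has one and only one induced distribution.*

*Proof.* Call $v$ *settled* if the equations of $An(v)$ almost surely have exactly one solution, and its value $X_v$ at $v$ is a measurable function of the noise on $An(v)$. Let $D$ be the set of all $v$ such that every member of $An(v)$ is settled. This set is closed.

Solutions restrict to closed subsets. Hence, almost surely, the values $X_u$ form the only solution on each closed subset of $D$. By Lemma 1 it suffices to show that $D=V$.

If all parents of $v$ lie in $D$, then (2) determines $x_v$, and $v\in D$. So every variable outside $D$ has a parent outside $D$. In particular, $D$ contains all founded variables.

We claim that for every $v\notin D$, some member of $An(v)\setminus D$ has infinite leverage. Suppose not. Condition on all seeds and on the noise of $D$, and use $X_D$ as the given values. The states outside $D$ remain independent with their original laws. By Lemma 4, almost surely every $u\in An(v)\setminus D$ either has a value in the initial table or receives one from SOLVE($u$). Call this value $X_u$. It is a measurable function of the noise on $An(u)$, since the run inspects only variables in $An(u)$.

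These values solve the equations of $An(v)$. Indeed, if $u$ is initially open, the final table of SOLVE($u$) selects a position with value $X_u$, and by Lemma 2(a) that table agrees with $X$. By Lemma 2(b) there is no other solution on $An(u)$, for any $u\in An(v)$. Thus $v\in D$, a contradiction. This proves the claim.

Now suppose some $v$ lies outside $D$. Move along a chain to a member of $An(v)\setminus D$ with infinite leverage, then to a parent outside $D$, and repeat. The result is an infinite chain on which $\Gamma$ is infinite infinitely often. A damped program has no such chain. ∎

The variables of finite rank in any program form a closed set without infinite chains. Applying Theorem 1 to that set gives Theorem 2 of [11].

From now on, $X$ denotes the solution constructed above and $Pr_P$ its law.

**Theorem 2 (Soundness and Completeness)** *Let $P$ be a damped program whose unfounded variables have finite leverage. Let $D$ be the set of founded variables, with the values $X_D$ given. Almost surely, for every open $v$, SOLVE($v$) halts and returns $X_v$. Running it on finitely many variables with the same noise therefore samples their joint distribution exactly.*

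*If $P$ is γ-damped, the expected number of calls at depth $n$ in a run is at most $(\gamma-1)^n$, where the first call has depth $0$. The expected total is at most $1/(2-\gamma)$.*

*Proof.* Condition on the seeds and on the noise of $D$. Halting follows from Lemma 4, and correctness from Lemma 2(b). For the bounds, apply Lemma 3 to all chains with $n$ links and sum over $n$. ∎

**Example 3** In the program of Example 2, SOLVE samples a person's health on a given day with fewer than seven calls on average, however many contacts each person has.

## 7 Bayesian Network Construction

Queries can also be answered deterministically, by building a finite network as in [11]. In this section every variable has finitely many parents. By König's lemma, a founded variable then has finitely many ancestors.

**Definition 7** *Let $G$ be a Boolean combination of atoms about $m$ variables. Let $V_n$ consist of the variables reachable from these by chains of at most $n$ links, together with all ancestors of the founded ones among them. A* **supporting network of depth $n$** *is the Bayesian network on $V_n$ obtained by fixing the parents outside $V_n$ at arbitrary values $z$. Its distribution is written $Pr_{n,z}$.*

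**Theorem 3** *Let $P$ be damped, with finitely many parents per variable. Then $Pr_{n,z}(G)\to Pr_P(G)$ uniformly in $z$. If $P$ is γ-damped, then*

$$|Pr_{n,z}(G)-Pr_P(G)|\ \le\ m\,(\gamma-1)^n .$$

*Proof.* Solve the equations of $V_n$ with boundary values $z$, using the same noise as for $X$. The solution $X^{n,z}$ has law $Pr_{n,z}$.

Let $W=\bigcup_nV_n$, a closed set. By the proof of Theorem 1, almost surely $X$ is the only solution on $W$. Fix noise for which this holds. Suppose that for infinitely many $n$ some $X^{n,z}$ differs from $X$ at a variable of $G$. By compactness, a subsequence of these converges pointwise on $W$. Each equation involves finitely many variables, so the limit is a second solution, which is impossible. Hence the probability that some $z$ produces a difference at a variable of $G$ tends to zero.

For the rate, run SOLVE on each open variable of $G$. By Theorem 2, with probability at least $1-m(\gamma-1)^n$ no call reaches depth $n$. In that case all called variables and all their parents lie in $V_n$. The solution $X^{n,z}$ agrees with the initial table on $V_n$, because the founded part of $V_n$ is closed. By induction it agrees with every step of the runs. So it agrees with $X$ on the variables of $G$. ∎

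For finite evidence $E$ with $Pr_P(E)>0$, applying the theorem to $G\wedge E$ and to $E$ gives convergent answers for $Pr_P(G\mid E)$. In the γ-damped case they come with explicit error intervals.

## 8 Limits of the Damping Condition

### 8.1 The Constant 2

**Proposition 1** *For every $\gamma>1$ there is a program of constant leverage $\gamma$ with the following behavior. If $\gamma<2$, the expected number of calls in a run of SOLVE is exactly $1/(2-\gamma)$. If $\gamma>2$, SOLVE fails to halt with positive probability.*

*Proof.* Take a tree of binary variables in which each $v$ has its own parents $u_1,u_2,\dots$. Put $b_v(yes)=\beta=1/(2\gamma)$, $b_v(no)=1/2$ and $\theta_v=(\gamma-1)\beta$. Entry $j$ of the list is $(u_j=yes,\ no)$, and the default is $yes$. The leverage is $\gamma$.

Almost surely every variable has a parent in state $yes$, so every call that returns gives the value $no$. A call that returns therefore invokes exactly the open parents that precede the first parent in state $yes$. The numbers of such parents are independent and identically distributed over the variables, with mean $\theta_v/\beta=\gamma-1$. They define a Galton–Watson tree. The run halts exactly when this tree is finite, and its calls are then the nodes of the tree. Both assertions follow. ∎

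### 8.2 The Uniqueness Threshold

Let $\mathcal P(d,k,\theta)$ be the class of programs in which every variable has values $\pm1$, floors $(1-\theta)/2$, at most $k$ parents, and a list rule with at most $d$ atoms per antecedent. We allow $k=\infty$. Let $\theta^*(d,k)$ be the largest $t\le1$ such that, for all $\theta<t$, every program in $\mathcal P(d,k,\theta)$ has exactly one induced distribution.

**Theorem 4** *For all $d\ge1$ and $1\le k\le\infty$,*

$$\max\Big\{\frac1{3d},\ \frac1{\sqrt k}\Big\}\ \le\ \theta^*(d,k)\ \le\ \sqrt{\frac1{d^2}+\frac3k}.$$

The two sides differ by a factor of at most $\sqrt{12}$. The lower bound $1/\sqrt k$ is that of Evans and Schulman [5]. We include its derivation for infinite programs.

*Proof.* **The bound $1/(3d)$.** Suppose $d\theta<1/3$. Convexity of artanh on $[0,1)$ gives

$$\Gamma(v)\le\Big(\frac{1+\theta}{1-\theta}\Big)^d=e^{2d\operatorname{artanh}\theta}\le\frac{1+d\theta}{1-d\theta}<2 .$$

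So Theorem 1 applies.

**The bound $1/\sqrt k$.** Suppose $k$ is finite and $\theta^2k<1$. For existence, take networks on an increasing sequence of finite sets exhausting $V$, with outside values fixed, and pass to a weak limit along a subsequence. Definition 5 amounts to the identities $Pr(X_v=y,\,C)=K_v(y\mid C)\,Pr(C)$, where $C$ assigns values to a finite subset of $nd(v)$ containing $pa(v)$. Each identity holds in all sufficiently large networks, and hence in the limit.

For uniqueness, let a fair bit $U$ choose between two induced distributions, and let $Y$ be a sample from the chosen one. Write $I(S)$ for the mutual information $I(U;Y_S)$. Let $S$ be finite, let $v\in S$ not be an ancestor of another member, and put $S'=S\setminus\{v\}$.

The kernel $K_v$ ends in a binary symmetric channel with flip probability $(1-\theta)/2$. Such a channel multiplies mutual information by at most $\theta^2$ [13, equations (16) and (17)]. Applying this conditionally on $Y_{S'}$ gives, as in [13, equation (24)],

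$$I(S)\le(1-\theta^2)\,I(S')+\theta^2\,I\big(S'\cup pa(v)\big).$$

Read the right side as a random update of $S$, and iterate. While the set is nonempty, its expected size falls by at least $1-\theta^2k$ per step. So it becomes empty almost surely. Since $I$ is at most one bit and $I(\emptyset)=0$, we get $I(S)=0$ for every finite $S$. The two distributions are therefore equal.

**The upper bound.** Suppose $1\ge\theta^2>1/d^2+3/k$. We may assume that $k$ is finite, since for $k=\infty$ the inequality also holds with a large finite $k$. Take a tree in which every variable has its own $k$ parents.

For each ordered $d$-tuple of parents, with repetition allowed, and each sign $\sigma$, include one sentence. Its antecedent says that all these parents equal $\sigma$, and it gives the value $\sigma$ probability $(1+\theta)/2$. Combine these sentences by the mean rule, counting multiplicities. The program lies in $\mathcal P(d,k,\theta)$.

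If the parent values have average $\mu$, the variable has conditional mean $\theta h(\mu)$, where

$$h(\mu)=\frac{(1+\mu)^d-(1-\mu)^d}{(1+\mu)^d+(1-\mu)^d}=\tanh(d\operatorname{artanh}\mu).$$

For $0\le\mu\le1$ we have $h(\mu)\ge\tanh(d\mu)\ge d\mu/\sqrt{1+d^2\mu^2}$.

If the parents are independent with mean $r$, the variable has mean $T(r)=\theta\,E_r[h(\mu)]$. The function $T$ is an odd polynomial with $T(1)=\theta\le1$ and $T'(0)=\theta k\,E_0[\mu h(\mu)]$. We have $E_0[k\mu^2]=1$ and $E_0[k\mu^4]\le3/k$. Apply Jensen's inequality to the convex function $t\mapsto(1+d^2t)^{-1/2}$, under the probability weights $k\mu^2$. This gives

$$T'(0)\ \ge\ \theta d\,E_0\Big[\frac{k\mu^2}{\sqrt{1+d^2\mu^2}}\Big]\ \ge\ \frac{\theta d}{\sqrt{1+3d^2/k}}\ >\ 1 .$$

Hence $T$ has fixed points $\pm r^*$ with $r^*>0$.

Give the variables at depth $n$ independent values of mean $r^*$, and generate the variables nearer the root by their rules. Every level then consists of independent variables of mean $r^*$, so these finite distributions are consistent as $n$ varies. Their Kolmogorov extension satisfies the identities above, and so is induced. The same construction with $-r^*$ gives a second induced distribution, with a different mean at the root. ∎

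Take $d$ large, $\theta$ just above $1/d$, and then $k$ large. The leverage $((1+\theta)/(1-\theta))^d$ of the last program approaches $e^2$. So no bound on leverage above $e^2$ can guarantee uniqueness. The constant 2 is exact for SOLVE, but we have not determined the best constant for uniqueness itself. It lies between $2$ and $e^2$.

## 9 Related Work

Bayesian logic programs [9] require finitely many ancestors per variable. Jaeger [8] and Wu et al. [19] allow infinitely many parents on well-founded graphs. For countably many finite-valued variables, this is the case of Theorem 1 in which damping holds vacuously. Contingent Bayesian networks [10] allow cycles, which we do not, but restrict the edges that can be active together. Pfeffer and Koller [12] introduced approximate inference by truncating networks with infinite chains. Theorem 3 adds a condition for convergence to a single answer, and a rate. Singla and Domingos [16] point out the lack of uniqueness conditions in [12], and give one of Dobrushin type for locally finite Markov logic networks.

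The closest uniqueness results are those of Evans and Schulman [5] and Polyanskiy and Wu [13]. Their bounds hold for arbitrary combining rules and are stronger than ours when antecedents are long. On the class $\mathcal P(d,k,\theta)$ they guarantee uniqueness for $\theta<1/\sqrt k$, a range that vanishes as $k$ grows. Theorem 4 improves on this whenever $k>9d^2$, and shows that the two bounds together are optimal up to a constant factor. The fixed-point argument for non-uniqueness on a tree goes back to von Neumann [18].

Splitting a conditional distribution into a floor and a remainder, and looking backward only when the floor does not decide, is standard in perfect simulation [2]. Anand and Jerrum [1] use a lazy recursion of this kind for spin systems. For processes on a line, [3, 6] use values already decided by the floors to relax continuity assumptions. Our results concern arbitrary cycle-free graphs.

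The device of replacing unset variables by values that satisfy a term is Razborov's [15], from his proof of Håstad's lemma [7]. The weighted form in (3) follows Thapen [17]. Those arguments bound the decision tree depth of a single formula. In Lemma 3 the change is made at once in all the formulas on a call stack, which may share variables and depend on one another. Solving ancestors first keeps the changes from conflicting, and changing only the antecedents on the stack gives the exact factor $\Gamma-1$ per level.

## References

[1] K. Anand and M. Jerrum. Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM Journal on Computing*, 51(4), 2022.

[2] F. Comets, R. Fernández, and P. A. Ferrari. Processes with long memory: regenerative construction and perfect simulation. *Annals of Applied Probability*, 12(3):921–943, 2002.

[3] E. De Santis and M. Piccioni. Backward coalescence times for perfect simulation of chains with infinite memory. *Journal of Applied Probability*, 49(2):319–337, 2012.

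[4] R. L. Dobrushin. Prescribing a system of random variables by conditional distributions. *Theory of Probability and Its Applications*, 15(3), 1970.

[5] W. S. Evans and L. J. Schulman. Signal propagation and noisy circuits. *IEEE Transactions on Information Theory*, 45(7):2367–2373, 1999.

[6] S. Gallo and N. L. Garcia. Perfect simulation for locally continuous chains of infinite order. arXiv:1103.2058.

[7] J. Håstad. *Computational Limitations of Small-Depth Circuits*. PhD thesis, MIT, 1986.

[8] M. Jaeger. Reasoning about infinite random structures with relational Bayesian networks. In *Proceedings of KR*, 1998.

[9] K. Kersting and L. De Raedt. Bayesian logic programs. Technical report, University of Freiburg, 2001.

[10] B. Milch, B. Marthi, D. Sontag, S. Russell, D. L. Ong, and A. Kolobov. Approximate inference for infinite contingent Bayesian networks. In *Proceedings of AISTATS*, pages 238–245, 2005.

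[11] L. Ngo and P. Haddawy. Probabilistic logic programming and Bayesian networks. In *Proceedings of the Asian Computing Science Conference*, 1995.

[12] A. Pfeffer and D. Koller. Semantics and inference for recursive probability models. In *Proceedings of AAAI*, 2000.

[13] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. arXiv:1508.06025.

[14] D. Poole. Probabilistic Horn abduction and Bayesian networks. *Artificial Intelligence*, 64(1):81–129, 1993.

[15] A. A. Razborov. Bounded arithmetic and lower bounds in Boolean complexity. In *Feasible Mathematics II*. Birkhäuser, 1995.

[16] P. Singla and P. Domingos. Markov logic in infinite domains. In *Proceedings of UAI*, 2007. arXiv:1206.5292.

[17] N. Thapen. Notes on switching lemmas. arXiv:2202.05651.

[18] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press, 1956.

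[19] Y. Wu, S. Srivastava, N. Hay, S. S. Du, and S. Russell. Discrete-continuous mixtures in probabilistic programming: generalized semantics and inference algorithms. In *Proceedings of ICML*, 2018. arXiv:1806.02027.
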